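# Reflection Coupling and the Sharp Lower Bound for the Spectral Gap of Convex Bodies with Positive Robin Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral gap of the Robin Laplacian is the rate at which Brownian motion in a partially absorbing container, conditioned to survive, forgets its starting point. On convex bodies, sharp lower bounds are known in the Neumann and Dirichlet limits, where the ground state is log-concave. The Robin ground state need not be log-concave. In this paper, we determine how small the gap can be for a fixed positive Robin parameter in every dimension $n\ge3$. Among convex bodies with diameter $D$ and first eigenvalue at most $\Lambda$, the infimum of the gap is
$$\exp\left(-D\sqrt{(n-2)\Lambda}+\Theta(\Lambda^{3/10})\right)\qquad\text{as }\Lambda\to\infty .$$
The lower bound comes from reflection coupling for a constrained Langevin diffusion whose non-convex loss is built from a Gaussian average of the ground state. An explicit family of bodies matches both terms of the exponent.

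## 1 Introduction

Robin boundary conditions model imperfect insulation in heat flow and partial absorption in diffusion. The first eigenvalue, $\lambda_1$, is the rate at which mass is lost. The gap, $\gamma=\lambda_2-\lambda_1$, is the rate at which the remaining mass settles to its limiting shape. Equivalently, $\gamma$ is the spectral gap of the reflected Langevin diffusion with loss $-2\log\phi$, where $\phi$ is the ground state. When this loss is convex, the diameter controls the gap. For Robin conditions the loss can be non-convex, and the question is how much this can slow the diffusion.

**Related Work.** Two lines of work are relevant: gap estimates for convex bodies, and coupling methods for diffusions.

For a convex body of diameter $D$, the Neumann gap is at least $\pi^2/D^2$ (Payne and Weinberger, 1960; Bebendorf, 2003), and the Dirichlet gap is at least $3\pi^2/D^2$ (Andrews and Clutterbuck, 2011). The problem of bounding the Robin gap from below goes back to Smits (1996). Andrews, Clutterbuck and Hauer (2020) proved that $\gamma\ge\pi^2/D^2$ when $\phi$ is log-concave, and conjectured that the interval minimizes the gap. They also showed that log-concavity fails on most polytopes when the Robin parameter is small.

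Positive results are known for boxes (Laugesen, 2019), and for smooth uniformly convex bodies once the parameter exceeds a threshold depending on the body (Crasta and Fragalà, 2021). For negative parameters, Kielty (2021) showed that thin double cones have exponentially small gaps, because the eigenfunctions are attracted to the two tips.

Reflection coupling is due to Lindvall and Rogers (1986). It was used for spectral gaps by Chen and Wang (1997), for non-convex drifts by Eberle (2016), and for the Dirichlet gap by Gong, Li and Luo (2016). Our starting point is the contraction argument of Lamperski (2021) for non-convex losses on a compact convex set. There, convexity gives the boundary terms a favorable sign, and the bounded diameter reduces the choice of a distance function to a simple harmonic oscillator problem.

**Contributions.** This paper gives a lower bound on the Robin gap that holds for every convex body in dimension $n\ge3$, with no assumption of smoothness or log-concavity. The leading term of the exponent is exact, and the second term has the optimal order. The matching examples show in passing that no bound depending only on the diameter and the Robin parameter, such as the conjectured one, is possible for $n\ge3$. So a further quantity, here $\lambda_1$, has to enter.

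The contraction argument needs quantitative control of the drift, and the Hessian of $\log\phi$ can be unbounded. The main new step is to show that a Gaussian average of $\phi$ satisfies an oscillator inequality along every line in an inner parallel body, with the sharp coefficient.

## 2 Setup

### 2.1 Notation and Terminology

Throughout, $n\ge3$. A convex body is a compact convex subset of $\mathbb R^n$ with non-empty interior. For a convex body $\mathcal C$, the volume is $|\mathcal C|$, the surface area is $|\partial\mathcal C|$, and the outward unit normal is $\nu$. The inner parallel sets
$$\mathcal C_s=\{x\in\mathcal C:\operatorname{dist}(x,\partial\mathcal C)\ge s\}$$
are convex.

The Euclidean norm is $\|\cdot\|$ and the $L^2$ norm is $\|\cdot\|_2$. The open ball is $B(y,\ell)$, and $\omega_n$ is the volume of the unit ball. Bold letters are random variables.

We use the following facts from Schneider (2014).

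- **John's theorem.** Every convex body contains an ellipsoid whose concentric dilate by the factor $n$ contains the body.
- **Intrinsic volumes.** Surface area and the intrinsic volume $V_{n-2}$ are monotone under inclusion of convex sets. On sets of dimension $n-2$, $V_{n-2}$ is the ordinary volume.
- **Steiner's formula.** The outer parallel body of $\mathcal C$ at distance $s$ has surface area at least $|\partial\mathcal C|+2\pi sV_{n-2}(\mathcal C)$.

### 2.2 The Robin Eigenvalue Problem

Let $\mathcal K$ be a convex body of diameter $D$, and let $\alpha>0$. The problem $-\Delta u=\lambda u$, with $\partial_\nu u+\alpha u=0$ on $\partial\mathcal K$, is defined by the form
$$\mathcal E(u,w)=\int_{\mathcal K}\nabla u^\top\nabla w+\alpha\int_{\partial\mathcal K}uw,\qquad u,w\in H^1(\mathcal K).$$
Write $\mathcal E(u)=\mathcal E(u,u)$. Let $0<\lambda_1<\lambda_2$ be the first two eigenvalues, with orthonormal eigenfunctions $\phi$ and $\phi_2$. Both are smooth in the interior, where $\phi>0$. Set
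$$\gamma=\lambda_2-\lambda_1,\qquad v=\phi_2/\phi .$$

If $\mathcal K$ contains a ball of radius $r$, the divergence theorem gives $n|\mathcal K|\ge r|\partial\mathcal K|$. So the constant test function shows that
$$\lambda_1\le n\alpha/r.\tag{1}$$

## 3 Main Results

### 3.1 The Size of the Gap

The first part of the following theorem is proved in Subsection 3.4, and the second in Section 7.

**Theorem 1.** *There are positive constants $c_1,c_2,c_3,c_4$, depending only on $n$, $\alpha$ and $D$, with the following properties.*

*(i) Every convex body of diameter $D$ satisfies*
$$\gamma\ge c_1\exp\left(-D\sqrt{(n-2)\lambda_1}+c_2\lambda_1^{3/10}\right).$$

*(ii) For every $\Lambda\ge c_4$, there is a convex body of diameter $D$ with $\lambda_1\le\Lambda$ and*
$$\gamma\le\exp\left(-D\sqrt{(n-2)\Lambda}+c_3\Lambda^{3/10}\right).$$

The exponent in (i) eventually decreases to $-\infty$ as $\lambda_1$ grows. So the two parts give the formula in the abstract. If only the leading term of the exponent is wanted, all constants can be made explicit.

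**Proposition 2.** *Let $a=\lambda_1+\alpha^2+2D^{-2}$. Every convex body of diameter $D$ satisfies*
$$\gamma\ge\frac{\omega_n^2}{9D^2}\left(\frac{\alpha^2}{2\pi a}\right)^{n}\exp\left(-D\sqrt{(n-1)a-\lambda_1}\right).$$

### 3.2 Application to Relaxation Times

The relaxation time, $1/\gamma$, can also be bounded by geometric data alone.

**Corollary 3.** *If $\mathcal K$ contains a ball of radius $r$, then*
$$\gamma^{-1}\le c_1^{-1}\exp\left(D\sqrt{n(n-2)\alpha/r}\right).$$

This follows from Theorem 1(i) and (1). The examples of Section 7 show that the order $r^{-1/2}$ of the exponent cannot be lowered.

### 3.3 The Auxiliary Diffusion Used for the Main Bound

Fix a number $a\ge\lambda_1+\alpha^2$, and define
$$\rho=\frac\alpha a,\qquad F(x)=\int_{\mathcal K}\phi(z)\,e^{-a\|z-x\|^2/2}\,dz .$$
The function $F$ is smooth and positive on $\mathbb R^n$. We replace the diffusion with stationary density $\phi^2$ on $\mathcal K$ by a reflected Langevin diffusion with stationary density proportional to $F^2$ on a convex subset of $\mathcal K_\rho$.

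The first lemma bounds the gap of such a diffusion. It is proved in Section 4.

**Lemma 4.** *Let $\mathcal C$ be a convex body of diameter at most $d$, and let $\kappa>0$. Let $G$ be smooth and positive near $\mathcal C$, with $\partial_e^2G\le\kappa^2G$ on $\mathcal C$ for all unit vectors $e$. Then every $w$ that is smooth near $\mathcal C$ satisfies*
$$\min_{c\in\mathbb R}\int_{\mathcal C}(w-c)^2G^2\le\frac{\cosh^2(\kappa d/2)}{\kappa^2}\int_{\mathcal C}\|\nabla w\|^2G^2 .$$

The next two lemmas show that $F$ is comparable to $\phi$ and satisfies this hypothesis. They are proved in Section 5. Call an ellipsoid with semiaxes $\tau_1\ge\dots\ge\tau_n$ *$\sigma$-thick* if $\tau_{n-1}\tau_n\ge\sigma\rho^2$.

**Lemma 5.** *On $\mathcal K_\rho$, for all unit vectors $e$,*
$$\frac{\omega_n\rho^n}{3}\,\phi\le F\le\left(\frac{2\pi}a\right)^{n/2}\phi,\qquad\|\nabla\log F\|\le\sqrt{na},\qquad\frac{\partial_e^2F}{F}\le(n-1)a-\lambda_1 .$$

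**Lemma 6.** *Set $\beta=\alpha^2/a$. Assume that $a\le2\lambda_1$ and $128n^4(n+2)\beta\le1$. If $x$ is the center of a $\sigma$-thick ellipsoid contained in $\mathcal K_\rho$, then for all unit vectors $e$,*
$$\frac{\partial_e^2F(x)}{F(x)}\le(n-1)a-\lambda_1-c_5\,a\beta^{1/5},$$
*where $c_5>0$ depends only on $n$ and $\sigma$.*

The last two lemmas justify restricting the domain. They are proved in Appendix A and Section 6, respectively.

**Lemma 7.** *Every $u\in H^1(\mathcal K)$ satisfies*
$$\mathcal E(u)\ge(a-\alpha^2)\int_{\mathcal K\setminus\mathcal K_\rho}u^2.\tag{2}$$
*Furthermore,*
$$\int_{\mathcal K_\rho}\|\nabla v\|^2\phi^2\le\gamma.\tag{3}$$

**Lemma 8.** *There are positive constants $N$ and $\sigma_n$, depending only on $n$, for which the following holds. Assume that $\gamma\le D^{-2}$ and that $a=\lambda_1+\alpha^2+2D^{-2}+N\ell^{-2}$ for some $\ell>0$. Set $P_y=\mathcal K_\rho\cap B(y,\ell)$. Then there is an open set $Y\subset\mathbb R^n$ such that $P_y$ contains a $\sigma_n$-thick ellipsoid for each $y\in Y$, and for all $c\in\mathbb R$,*
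$$N\ell^{-n}\int_Y\int_{P_y}(v-c)^2\phi^2\,dx\,dy\ge\frac1{aD^2}.\tag{4}$$

### 3.4 Proofs of Proposition 2 and Theorem 1(i)

By Lemma 5, an inequality between two integrals with weight $F^2$ over subsets of $\mathcal K_\rho$ remains true with weight $\phi^2$, at the cost of a factor
$$M=\frac9{\omega_n^2}\left(\frac{2\pi a}{\alpha^2}\right)^n .$$
Note that $M\ge1$, since $a\ge\alpha^2$ and $(2\pi)^{n/2}\ge e^{-1/2}\omega_n$.

**Proof of Proposition 2.** Set $\kappa^2=(n-1)a-\lambda_1$, so that $\kappa^2\ge a$. The claim is that $\gamma\ge M^{-1}D^{-2}e^{-\kappa D}$, so we may assume that $\gamma\le D^{-2}$.

For $c\in\mathbb R$, the function $u=\phi_2-c\phi$ satisfies $\|u\|_2\ge1$ and $\mathcal E(u)\le\lambda_2\|u\|_2^2$. So (2) gives
$$a\int_{\mathcal K_\rho}(v-c)^2\phi^2\ge(a-\alpha^2-\lambda_2)\|u\|_2^2\ge D^{-2}.$$
In particular, $\mathcal K_\rho$ is a convex body. By Lemma 5, Lemma 4 applies on it with $G=F$. Changing the weight and using (3) gives
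$$\frac1{aD^2}\le\min_c\int_{\mathcal K_\rho}(v-c)^2\phi^2\le\frac{Me^{\kappa D}}{\kappa^2}\,\gamma\le\frac{Me^{\kappa D}}{a}\,\gamma.\qquad\blacksquare$$

**Proof of Theorem 1(i).** Write $\lambda=\lambda_1$. Here $C$ denotes constants that depend only on $n$, $\alpha$ and $D$. Proposition 2 covers any bounded range of $\lambda$, and the exponential in (i) is a bounded function of $\lambda$. So, after decreasing $c_1$, we may assume that $\lambda$ is large and $\gamma\le D^{-2}$.

Apply Lemma 8 with $\ell=\lambda^{-1/4}$. Then $\lambda\le a\le\lambda+C\lambda^{1/2}$, so the assumptions on $a$ and $\beta$ in Lemma 6 hold. By (4), $Y$ is not empty.

*Step 1: a convex core.* For each $y\in Y$, choose a $\sigma_n$-thick ellipsoid $x_y+E_y\subset P_y$, with $E_y$ centered at the origin. Set $Q_y=x_y+\frac12E_y$. Let $\mathcal C\subset\mathcal K_\rho$ be the closed convex hull of all of the sets $Q_y$.

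By Carathéodory's theorem, a point $x$ of their convex hull is a convex combination of $n+1$ points of $\bigcup_yQ_y$. One of these points, say $x'\in Q_y$, has weight at least $1/(n+1)$. Since $x'+\frac12E_y\subset\mathcal K_\rho$, convexity gives $x+E_y/(2n+2)\subset\mathcal K_\rho$.

So Lemma 6 applies at $x$ with $\sigma=\sigma_n/(2n+2)^2$, and its conclusion extends to $\mathcal C$ by continuity. The term $a\beta^{1/5}$ has order $\lambda^{4/5}$, which dominates $a-\lambda$. Thus there is a constant $c_6>0$ such that, for large $\lambda$,
$$\partial_e^2F\le\kappa^2F\ \text{ on }\mathcal C,\qquad\kappa^2=(n-2)\lambda-c_6\lambda^{4/5}\ge1 .$$
By Lemma 4, there is a number $c$ such that $w=v-c$ satisfies
$$\int_{\mathcal C}w^2F^2\le e^{\kappa D}\int_{\mathcal K_\rho}\|\nabla v\|^2F^2.\tag{5}$$

*Step 2: from the core to the sets $P_y$.* Let $y\in Y$, and let $\bar w$ be the mean of $w$ over $P_y$. Lemma 4, applied to the closure of $P_y$ with $G=1$, $d=2\ell$ and $1/\ell$ in place of $\kappa$, gives
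$$\int_{P_y}(w-\bar w)^2\le3\ell^2\int_{P_y}\|\nabla w\|^2 .$$
Also, $|Q_y|\bar w^2\le2\int_{Q_y}w^2+2\int_{P_y}(w-\bar w)^2$. It follows that
$$\int_{P_y}w^2\le\frac{|P_y|}{|Q_y|}\left(2\int_{Q_y}w^2+9\ell^2\int_{P_y}\|\nabla w\|^2\right).$$

The semiaxes of $E_y$ are at most $\ell$, so by thickness they are at least $\sigma_n\rho^2/\ell$. Thus $|P_y|/|Q_y|\le\lambda^C$. By Lemma 5, $F^2$ varies over $P_y$ by a factor of at most $e^{4\ell\sqrt{na}}\le e^{C\lambda^{1/4}}$. Therefore
$$\int_{P_y}w^2F^2\le e^{C\lambda^{1/4}}\int_{P_y}\left(w^2\mathbb 1_{\mathcal C}+\|\nabla v\|^2\right)F^2 .$$

*Step 3: conclusion.* Integrate over $y\in Y$. A given point lies in $P_y$ only for $y$ in a set of volume at most $\omega_n\ell^n$. So (5) gives
$$\ell^{-n}\int_Y\int_{P_y}w^2F^2\,dx\,dy\le e^{\kappa D+C\lambda^{1/4}}\int_{\mathcal K_\rho}\|\nabla v\|^2F^2 .$$
Change the weight to $\phi^2$, at the cost $M\le\lambda^C$. Then (3) and (4) show that $\gamma\ge\exp(-\kappa D-C\lambda^{1/4})$. Finally,
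$$\kappa\le\sqrt{(n-2)\lambda}-\frac{c_6}{2\sqrt{n-2}}\,\lambda^{3/10},$$
and the result follows because $3/10>1/4$. $\blacksquare$

## 4 Contraction for the Auxiliary Diffusion

This section proves Lemma 4. The treatment of the boundary terms, and the use of a hyperbolic tangent to tune an overdamped oscillator, follow Lamperski (2021). There, the drift difference is bounded by a Lipschitz constant times the diameter. Here it is bounded through the inequality $\partial_e^2G\le\kappa^2G$, which preserves the sharp exponent.

**Proof of Lemma 4.** Both sides of the inequality converge when $\mathcal C$ is exhausted by smooth convex bodies. So assume that $\partial\mathcal C$ is smooth.

First we bound the drift. Take distinct $x,y\in\mathcal C$, and set $r=\|x-y\|/2$ and $e=(x-y)/(2r)$. For $|s|\le r$, define
$$p(s)=(\partial_e\log G)\left(\tfrac{x+y}2+se\right),\qquad q(s)=\cosh(\kappa s).$$
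The hypothesis says that $p'\le\kappa^2-p^2$. Thus
$$(q^2p)'\le\kappa^2q^2-q^2p^2+2qq'p\le\kappa^2q^2+(q')^2=(qq')' .$$
Integrating over $[-r,r]$ and dividing by $\cosh^2(\kappa r)$ gives
$$e^\top\left(\nabla\log G(x)-\nabla\log G(y)\right)\le2\kappa\tanh(\kappa r).\tag{6}$$

Now couple two reflected diffusions in $\mathcal C$, started at fixed points $x_0\ne y_0$:
$$\begin{aligned}
d\mathbf x_t&=2\nabla\log G(\mathbf x_t)\,dt+\sqrt2\,d\mathbf w_t-\nu(\mathbf x_t)\,d\mathbf l^1_t,\\
d\mathbf y_t&=2\nabla\log G(\mathbf y_t)\,dt+\sqrt2\,(I-2\mathbf e_t\mathbf e_t^\top)\,d\mathbf w_t-\nu(\mathbf y_t)\,d\mathbf l^2_t .
\end{aligned}$$
Here $\mathbf w$ is a Brownian motion, and $\mathbf l^1,\mathbf l^2$ are the non-decreasing boundary local times. The vector $\mathbf e_t$ is the unit vector along $\mathbf x_t-\mathbf y_t$ until the processes meet. Afterwards $\mathbf e_t=0$ and they move together.

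Reflected equations with Lipschitz coefficients in convex domains have unique strong solutions (Tanaka, 1979). Applying this in $\mathcal C\times\mathcal C$, localized away from the diagonal, constructs the pair up to the meeting time. By Lévy's characterization, each process is driven by a Brownian motion.

Let $\mathbf r_t=\|\mathbf x_t-\mathbf y_t\|/2\in[0,d/2]$ and $d\mathbf b_t=\mathbf e_t^\top d\mathbf w_t$. The noise in $\mathbf x_t-\mathbf y_t$ is parallel to $\mathbf e_t$, so Itô's formula for the norm has no second-order term. By convexity, $\mathbf e_t^\top\nu(\mathbf x_t)\ge0$ when $\mathbf x_t\in\partial\mathcal C$, and $\mathbf e_t^\top\nu(\mathbf y_t)\le0$ when $\mathbf y_t\in\partial\mathcal C$. So, before the meeting time, (6) gives
$$d\mathbf r_t\le2\kappa\tanh(\kappa\mathbf r_t)\,dt+\sqrt2\,d\mathbf b_t,\qquad(d\mathbf r_t)^2=2\,dt.\tag{7}$$

We look for an increasing function $h$ on $[0,d/2]$ with $h(0)=0$ and
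$$h''+2\kappa\tanh(\kappa r)\,h'+\mu h=0.\tag{8}$$
For $g=h\cosh(\kappa r)$, this is the oscillator equation $g''=(\kappa^2-\mu)g$. Choose
$$\theta=\kappa\tanh(\kappa d/2),\qquad\mu=\kappa^2-\theta^2=\frac{\kappa^2}{\cosh^2(\kappa d/2)},\qquad h(r)=\frac{\sinh(\theta r)}{\cosh(\kappa r)} .$$
Then $h'(0)=\theta>0$, and $h'/h=\theta\coth(\theta r)-\kappa\tanh(\kappa r)>0$ on $(0,d/2]$.

By (7), (8) and Itô's formula, $e^{\mu t}h(\mathbf r_t)$ is a supermartingale. Since $h(r)/r$ is bounded away from zero, we get $\mathbb E\|\mathbf x_t-\mathbf y_t\|=O(e^{-\mu t})$.

The best constant in the lemma is $1/\mu_1$, where $\mu_1$ is the first non-zero Neumann eigenvalue of $-\Delta-2(\nabla\log G)^\top\nabla$. A corresponding eigenfunction, $f$, is smooth up to the boundary and is not constant. Itô's formula gives $\mathbb E[f(\mathbf x_t)]=e^{-\mu_1t}f(x_0)$, and likewise for $\mathbf y_t$. Thus
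$$e^{-\mu_1t}|f(x_0)-f(y_0)|\le\operatorname{Lip}(f)\,\mathbb E\|\mathbf x_t-\mathbf y_t\|=O(e^{-\mu t}).$$
Choosing $f(x_0)\ne f(y_0)$ and letting $t\to\infty$ shows that $\mu_1\ge\mu$. $\blacksquare$

## 5 Bounding the Gaussian Average of the Ground State

This section derives Lemmas 5 and 6 from a single identity. Fix $x\in\mathcal K_\rho$, and write $\xi=z-x$ and $\psi=e^{-a\|\xi\|^2/2}$. For functions $g$ of $z$, set
$$\langle g\rangle=\frac1{F(x)}\int_{\mathcal K}g\phi\psi,\qquad\langle g\rangle_\partial=\frac1{F(x)}\int_{\partial\mathcal K}g\phi\psi .$$
The first of these is an average with respect to a probability measure. Since $x+\rho\nu\in\mathcal K$, convexity gives
$$\nu^\top\xi\ge\rho\quad\text{almost everywhere on }\partial\mathcal K.\tag{9}$$

Let $m$ be a function with Lipschitz gradient. Start from $\mathcal E(\phi,m\psi)=\lambda_1\int\phi m\psi$, and move the derivative off $\phi$ by the divergence theorem. Using $\alpha=a\rho$, this gives
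$$\left\langle\Delta m-2a\xi^\top\nabla m+\left(a^2\|\xi\|^2-na+\lambda_1\right)m\right\rangle=\left\langle\partial_\nu m-a(\nu^\top\xi-\rho)\,m\right\rangle_\partial.\tag{10}$$

**Proof of Lemma 5.** Let $T=a\langle\nu^\top\xi-\rho\rangle_\partial$, which is non-negative by (9). Taking $m=1$ in (10) gives
$$a^2\langle\|\xi\|^2\rangle+T=na-\lambda_1.\tag{11}$$
Since $\nabla\log F(x)=a\langle\xi\rangle$, the gradient bound follows from Jensen's inequality.

Next, $\partial_e^2F/F=a^2\langle(e^\top\xi)^2\rangle-a$. Let $\xi_\perp$ be the component of $\xi$ orthogonal to $e$. Then (11) gives
$$\frac{\partial_e^2F(x)}{F(x)}=(n-1)a-\lambda_1-\left(T+a^2\langle\|\xi_\perp\|^2\rangle\right).\tag{12}$$
This proves the bound on the second derivative.

For $b\ge a$, let $F_b$ and $\langle\cdot\rangle_b$ be defined with $b$ in place of $a$. Since $x\in\mathcal K_{\alpha/b}$, identity (11) shows that $\langle\|\xi\|^2\rangle_b\le n/b$. Therefore
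$$\frac d{db}\log\left(b^{n/2}F_b(x)\right)=\frac n{2b}-\frac12\langle\|\xi\|^2\rangle_b\ge0 .$$
As $b\to\infty$, we have $b^{n/2}F_b(x)\to(2\pi)^{n/2}\phi(x)$. This proves the upper bound on $F$.

For the lower bound, let $A(s)$ be the mean of $\phi$ over the sphere of radius $s<\rho$ about $x$. Then $A'(s)$ equals $-\lambda_1s/n$ times the mean of $\phi$ over $B(x,s)$. So $A$ decreases, and hence $A'(s)\ge-\lambda_1s\phi(x)/n$. Since $\lambda_1\rho^2\le a\rho^2\le1$, we get $A(s)\ge\frac34\phi(x)$. Also, $\psi\ge e^{-1/2}$ on $B(x,\rho)$. Thus
$$F(x)\ge\tfrac34e^{-1/2}\omega_n\rho^n\phi(x)\ge\tfrac13\omega_n\rho^n\phi(x).\qquad\blacksquare$$

**Proof of Lemma 6.** By (12), it suffices to show that
$$J:=T+a^2\langle\|\xi_\perp\|^2\rangle\ge c_5a\beta^{1/5}.$$
Note that $\beta=a\rho^2\le1$.

For a unit vector $p$, set $s=p^\top\xi$ and $R=\langle s^2\rangle^{1/2}>0$. We claim that
$$x\pm\tau p\in\mathcal K_\rho\ \text{ and }\ aR^2\le\frac1{8(n+2)}\quad\Longrightarrow\quad T\ge\frac{a\tau}{4R}.\tag{13}$$

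To see this, use (10) with $m=s^2/(4R)$ for $|s|\le2R$, and $m=|s|-R$ otherwise. Then $0\le m\le|s|$, $\ |\xi^\top\nabla m|\le|s|$, and $|\partial_\nu m|\le|\nu^\top p|$. Chebyshev's inequality gives $\langle\Delta m\rangle\ge3/(8R)$. So (9), (10) and $\langle|s|\rangle\le R$ imply that
$$\langle|\nu^\top p|\rangle_\partial\ge\frac3{8R}-(n+2)aR\ge\frac1{4R}.$$
Applying (9) at the points $x\pm\tau p$ gives $\nu^\top\xi-\rho\ge\tau|\nu^\top p|$. This proves (13).

Now let $\tau_1\ge\dots\ge\tau_n$ be the semiaxes of the given ellipsoid.

*Case 1: $\tau_n\ge\rho\beta^{1/5}$.* By (1), the inradius of $\mathcal K$ is at most $n\alpha/\lambda_1\le2n\rho$. By John's theorem, $\mathcal K$ has width at most $4n^2\rho$ in some direction $p$. For this direction, $R\le4n^2\rho$, and so $aR^2\le16n^4\beta\le1/(8(n+2))$. Then (13) with $\tau=\tau_n$ gives
$$J\ge\frac{a\beta^{1/5}}{16n^2}.$$

*Case 2: $\tau_n<\rho\beta^{1/5}$.* Set $\tau=\sigma\rho\beta^{-1/5}$. Since $n\ge3$, thickness gives $\tau_2\ge\tau_{n-1}\ge\tau$. The plane of the two longest axes contains a unit vector $p$ orthogonal to $e$. For this vector, $x\pm\tau p\in\mathcal K_\rho$ and $J\ge T+a^2R^2$.

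If $aR^2>1/(8(n+2))$, then $J\ge a/(8(n+2))$, which suffices. Otherwise, (13) and the inequality of arithmetic and geometric means give
$$J\ge a^2R^2+\frac{a\tau}{8R}+\frac{a\tau}{8R}\ge\frac34a(a\tau^2)^{1/3}=\frac34\sigma^{2/3}a\beta^{1/5}.\qquad\blacksquare$$

## 6 Locating the Mass of the Eigenfunctions

This section proves Lemma 8. A region where the energy is low contains a convex set with a small ratio of surface area to volume. The following lemma finds a thick ellipsoid deep inside any such set.

**Lemma 9.** *If a convex body $\mathcal C$ satisfies $|\mathcal C|>\rho|\partial\mathcal C|$, then $\mathcal C_\rho$ contains a $\sigma_n$-thick ellipsoid, where $\sigma_n=1/(2n^{n-1})$.*

**Proof.** The coarea formula gives
$$|\mathcal C|=|\mathcal C_\rho|+\int_0^\rho|\partial\mathcal C_s|\,ds .$$
Since $|\partial\mathcal C_s|\le|\partial\mathcal C|$, the hypothesis forces $|\mathcal C_\rho|>0$. For $s\le\rho$, the outer parallel body of $\mathcal C_s$ at distance $s$ lies in $\mathcal C$. So Steiner's formula and monotonicity give
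$$|\partial\mathcal C|\ge|\partial\mathcal C_s|+2\pi sV_{n-2}(\mathcal C_\rho).$$
Integrating over $s\in[0,\rho]$ and using the hypothesis shows that $|\mathcal C_\rho|\ge\pi\rho^2V_{n-2}(\mathcal C_\rho)$.

Let $\tau_1\ge\dots\ge\tau_n$ be the semiaxes of the John ellipsoid of $\mathcal C_\rho$. Then
$$|\mathcal C_\rho|\le n^n\omega_n\tau_1\cdots\tau_n,\qquad V_{n-2}(\mathcal C_\rho)\ge\omega_{n-2}\tau_1\cdots\tau_{n-2}.$$
The result follows from $\omega_n=2\pi\omega_{n-2}/n$. $\blacksquare$

**Proof of Lemma 8.** Let $Y$ be the set of $y$ for which $\mathcal K\cap B(y,\ell)$ contains a convex body $\mathcal C$ with $|\mathcal C|>\rho|\partial\mathcal C|$. This set is open. For such a body, $\mathcal C_\rho\subset P_y$, so Lemma 9 supplies the ellipsoid. It remains to prove (4).

We use the standard IMS localization. Fix a smooth function $\chi$ supported in $B(0,1/2)$ with $\int\chi^2=1$. Set
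$$N=\max\left\{\int\|\nabla\chi\|^2,\ \sup\chi^2\right\},\qquad\chi_y(x)=\ell^{-n/2}\chi\left(\frac{x-y}\ell\right).$$
Since $\int\chi_y(x)^2\,dy=1$ for all $x$, expanding the gradient shows that every $u\in H^1(\mathcal K)$ satisfies
$$\int_{\mathbb R^n}\mathcal E(\chi_yu)\,dy\le\mathcal E(u)+N\ell^{-2}\|u\|_2^2.\tag{14}$$

Take $y\notin Y$, and suppose that $w=\chi_yu$ is not zero. Let $H$ be the Cheeger constant of $\operatorname{int}(\mathcal K)\cap B(y,\ell/2)$, that is, the infimum of perimeter divided by volume over its subsets. For a bounded open convex set, this infimum is attained by a convex subset (Alter and Caselles, 2009). So $y\notin Y$ implies that $H\ge1/\rho$.

Now apply Cheeger's argument. The coarea formula for $w^2$, extended by zero outside $\mathcal K$, gives
$$\mathcal E(w)+\alpha^2\|w\|_2^2\ge\alpha\left(\int_{\mathcal K}\|\nabla(w^2)\|+\int_{\partial\mathcal K}w^2\right)\ge\alpha H\|w\|_2^2\ge a\|w\|_2^2 .$$
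Use this bound in (14) for $y\notin Y$, and use (2) for $y\in Y$. The result is
$$(a-\alpha^2)\left(\|u\|_2^2-\int_Y\int_{\mathcal K_\rho}\chi_y^2u^2\,dx\,dy\right)\le\mathcal E(u)+N\ell^{-2}\|u\|_2^2 .$$

Take $u=\phi_2-c\phi$. Then $\|u\|_2\ge1$, and the right side is at most $(a-\alpha^2-D^{-2})\|u\|_2^2$. Rearranging and using $\chi_y^2\le N\ell^{-n}\mathbb 1_{B(y,\ell)}$ gives (4). $\blacksquare$

## 7 Convex Bodies That Match the Bound

This section proves Theorem 1(ii). The construction is guided by the fact that a thin body with cross-sections $S$ acts like an interval with potential $\alpha|\partial S|/|S|$. For sections of inradius $r$, this potential is close to $\alpha/r$ for a wide slab, and it equals $(n-1)\alpha/r$ for a double cone. Trimming the rim of a flat double cone leaves a slab. So trimming both ends of a prism creates two wells with a long barrier between them. The decay through the barrier is bounded by the method of Agmon (1982).

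**Proof of Theorem 1(ii).** Use coordinates $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. For large $t$, set $L=\sqrt{D^2/4-t^{-10}}$ and
$$\mathcal K=\left\{(x,y,z):\ t^5|y|+t^3\|z\|\le1,\quad|x|+t^2\|z\|\le L\right\}.$$
This body is convex and centrally symmetric. Among its points with $\|z\|=s\in[0,t^{-3}]$, the largest squared norm is
$$(L-t^2s)^2+(t^{-5}-t^{-2}s)^2+s^2 .$$
This expression is convex in $s$, equals $D^2/4$ at $s=0$, and is smaller at $s=t^{-3}$. So the diameter is $D$. All constants below depend only on $n$, $\alpha$ and $D$.

*Step 1: the wells.* Consider the interval on which $t^{-2}\le L-x\le2t^{-2}$. There, the cross-section is
$$\left\{\|z\|\le s,\ |y|\le t^{-5}(1-t^3\|z\|)\right\},\qquad s=t^{-2}(L-x)\in[t^{-4},2t^{-4}].$$
Its volume lies between $(1-2/t)\,2t^{-5}\omega_{n-2}s^{n-2}$ and $2t^{-5}\omega_{n-2}s^{n-2}$. The area of $\partial\mathcal K$ per unit length in $x$ is at most
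$$2\omega_{n-2}\sqrt{1+t^{-4}}\left(s^{n-2}+(n-2)t^{-5}s^{n-3}\right).$$
So the ratio of area to volume is at most $t^5+O(t^4)$.

Take the test function $\sin\left(\pi t^2(L-x)\right)$ on this interval, and zero elsewhere. The section volumes vary by a bounded factor, so the gradient contributes $O(t^4)$ to the Rayleigh quotient. Thus, for some $c_7>0$,
$$\lambda_1\le\alpha t^5+c_7t^4.\tag{15}$$

*Step 2: the barrier.* Over $|x|\le L-1/t$, the body is a prism with cross-section $S=\{t^5|y|+t^3\|z\|\le1\}$. Write $p=(y,z)$. Almost everywhere on $\partial S$,
$$\nu^\top p=r:=(t^{10}+t^6)^{-1/2}.$$
Set $b=\alpha/r$. For $u\in H^1(S)$, the divergence theorem gives
$$\alpha\int_{\partial S}u^2=\int_S\operatorname{div}(bu^2p)\ge\int_S\left((n-1)b-b^2\|p\|^2\right)u^2-\int_S\|\nabla u\|^2 .$$
Here $b\ge\alpha t^5$. Also, $\|p\|\le t^{-3}$, so that $b^2\|p\|^2\le\alpha^2(t^4+1)$.

Integrate over $x$ and use (15). For some $c_8>0$, every $u\in H^1(\mathcal K)$ supported in the prism satisfies
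$$\mathcal E(u)-\lambda_1\|u\|_2^2\ge k^2\|u\|_2^2,\qquad k=\sqrt{(n-2)\alpha t^5-c_8t^4}.\tag{16}$$

*Step 3: decay.* For a Lipschitz function $g$ of $x$, testing the eigenvalue equation with $g^2\phi$ gives
$$\mathcal E(g\phi)-\lambda_1\|g\phi\|_2^2=\|g'\phi\|_2^2.\tag{17}$$
Set $\theta=(1-1/t)k$ and $g=\max\{e^{\theta(L-1/t-|x|)}-1,\,0\}$. Then $|g'|\le\theta(g+1)$. So (16) and (17) give $k\|g\phi\|_2\le\theta(\|g\phi\|_2+1)$, which means that $\|g\phi\|_2\le t-1$. Hence $\|(g+1)\phi\|_2\le t$, and
$$\epsilon:=\int_{\mathcal K\cap\{|x|\le1/t\}}\phi^2\le t^2e^{-2\theta(L-2/t)}.$$

*Step 4: the gap.* The ground state is even in $x$, because $\lambda_1$ is simple. So for $g=\max\{-1,\min\{1,tx\}\}$, the function $g\phi$ is orthogonal to $\phi$. By (17),
$$\gamma\le\frac{t^2\epsilon}{1-\epsilon}\le\exp\left(-D\sqrt{(n-2)\alpha t^5}+O(t^{3/2})\right).\tag{18}$$

Given a large $\Lambda$, choose $t$ so that $\alpha t^5+c_7t^4=\Lambda$. Then $\lambda_1\le\Lambda$ by (15). Also, $t^{3/2}=O(\Lambda^{3/10})$ and $\sqrt{\alpha t^5}=\sqrt\Lambda-O(\Lambda^{3/10})$. So (18) gives the result. $\blacksquare$

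These bodies contain the ball of radius $r\sim t^{-5}$ about the origin. So (18) also justifies the remark after Corollary 3.

## 8 Conclusions and Future Work

For a fixed positive Robin parameter and diameter in dimension $n\ge3$, we determined how fast the gap of a convex body can close as the first eigenvalue grows. The loss $-2\log\phi$ is not convex, but after Gaussian averaging its non-convexity is controlled by an oscillator inequality. Reflection coupling turns this inequality into the sharp rate.

Several questions remain. The coefficient of $\Lambda^{3/10}$ is only bounded above and below, and the best constant in the exponent of Corollary 3 is not identified. Our constants also depend on $\alpha$. It would be useful to have a sharp bound that is uniform in $\alpha$ and passes to the Dirichlet estimate as $\alpha\to\infty$.

## References

S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press, 1982.

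F. Alter and V. Caselles. Uniqueness of the Cheeger set of a convex body. *Nonlinear Analysis*, 70:32–44, 2009.

B. Andrews and J. Clutterbuck. Proof of the fundamental gap conjecture. *Journal of the American Mathematical Society*, 24:899–916, 2011.

B. Andrews, J. Clutterbuck, and D. Hauer. Non-concavity of the Robin ground state. *Cambridge Journal of Mathematics*, 8, 2020. arXiv:1711.02779.

M. Bebendorf. A note on the Poincaré inequality for convex domains. *Zeitschrift für Analysis und ihre Anwendungen*, 22:751–756, 2003.

M.-F. Chen and F.-Y. Wang. Estimation of spectral gap for elliptic operators. *Transactions of the American Mathematical Society*, 349:1239–1267, 1997.

G. Crasta and I. Fragalà. Concavity properties of solutions to Robin problems. *Cambridge Journal of Mathematics*, 9, 2021. arXiv:2006.07192.

A. Eberle. Reflection couplings and contraction rates for diffusions. *Probability Theory and Related Fields*, 166:851–886, 2016.

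F. Gong, H. Li, and D. Luo. A probabilistic proof of the fundamental gap conjecture via the coupling by reflection. *Potential Analysis*, 44, 2016. arXiv:1303.2459.

D. Kielty. Degeneration of the spectral gap with negative Robin parameter. arXiv:2105.02323, 2021.

H. Kovařík and A. Laptev. Hardy inequalities for Robin Laplacians. *Journal of Functional Analysis*, 262:4972–4985, 2012.

A. Lamperski. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. In *Conference on Learning Theory*, 2021.

R. S. Laugesen. The Robin Laplacian — spectral conjectures, rectangular theorems. *Journal of Mathematical Physics*, 60, 2019. arXiv:1905.07658.

T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14:860–872, 1986.

L. E. Payne and H. F. Weinberger. An optimal Poincaré inequality for convex domains. *Archive for Rational Mechanics and Analysis*, 5:286–292, 1960.

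R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* Second edition, Cambridge University Press, 2014.

R. G. Smits. Spectral gaps and rates to equilibrium for diffusions in convex domains. *Michigan Mathematical Journal*, 43:141–157, 1996.

H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9:163–177, 1979.

## Appendix A. Proof of the Supporting Integral Inequalities

Inequality (2) is a Hardy inequality of the kind studied by Kovařík and Laptev (2012), and (3) comes from the classical Picone identity. We prove both, since $\partial\mathcal K$ need not be smooth.

**Proof of Lemma 7.** By density, it suffices to prove (2) for $u\in C^1(\mathbb R^n)$.

We begin in one dimension. Let $0<\tau\le\rho$ and $q(s)=\alpha-as$, so that $0\le q\le\alpha$ on $[0,\tau]$. For $f\in C^1[0,\tau]$,
$$\alpha f(0)^2=q(\tau)f(\tau)^2+\int_0^\tau\left(af^2-2qff'\right)\ge\int_0^\tau\left((a-\alpha^2)f^2-(f')^2\right).\tag{19}$$

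Suppose that $\mathcal K$ is a polytope, and assign each point to its nearest facet. Up to a null set, this partitions $\mathcal K\setminus\mathcal K_\rho$ into segments of length at most $\rho$ that start on a facet and are orthogonal to it. Applying (19) on each segment and integrating over the facets gives (2).

For a general body, take polytopes that decrease to $\mathcal K$. Their boundary measures converge weakly to that of $\mathcal K$ (Schneider, 2014, Section 4.2), so the values of $\mathcal E(u)$ converge. A point of $\mathcal K\setminus\mathcal K_\rho$ is eventually at distance less than $\rho$ from the boundaries of the polytopes. So Fatou's lemma gives (2).

For (3), let $u\in C^1(\mathbb R^n)$ and $\phi_\epsilon=\phi+\epsilon$ with $\epsilon>0$. Pointwise,
$$\phi_\epsilon^2\|\nabla(u/\phi_\epsilon)\|^2=\|\nabla u\|^2-\nabla\phi^\top\nabla(u^2/\phi_\epsilon).$$
Integrate over $\mathcal K$, and test the eigenvalue equation with $u^2/\phi_\epsilon\in H^1(\mathcal K)$. Since $0\le\phi/\phi_\epsilon\le1$, this gives
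$$\int_{\mathcal K_\rho}\phi_\epsilon^2\|\nabla(u/\phi_\epsilon)\|^2\le\mathcal E(u)-\lambda_1\int_{\mathcal K}u^2\frac{\phi}{\phi_\epsilon}.$$
On $\mathcal K_\rho$, the function $\phi$ is smooth and bounded away from zero. So we may let $\epsilon\to0$, and then let $u\to\phi_2$ in $H^1(\mathcal K)$. The right side tends to $\gamma$, which proves (3). $\blacksquare$
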